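\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}

\title{Sharp Error Bounds for Nonlinear TD(0) under Polynomial Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning is commonly run with a nonlinear model on one correlated trajectory. We determine, up to constant factors, the worst-case error of its last iterate when the data mix polynomially and the mean update is stable. For step sizes $\alpha_t=\alpha_1t^{-\eta}$ with $\eta\in(0,1)$, H\"older exponent $\gamma\in(0,1]$, and mixing exponent $\beta>0$, $\beta\ne1$, unmodified TD(0) satisfies
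\[
\|\theta_t-\theta^*\|\;\lesssim\;\sqrt{\alpha_t\log(2/\delta)}+\alpha_t^{\gamma}+\bigl(\alpha_t^{\beta}/\delta\bigr)^{1/(1+\beta)}
\]
with probability at least $1-\delta$, whenever $\delta\gtrsim\alpha_t^\beta$. At $\beta=1$ the first term gains a factor $\sqrt{\log t}$. Explicit examples show that no term can be reduced and that the restriction on $\delta$ is needed. In particular, the i.i.d.\ rate is guaranteed exactly when $\beta>1$ and $\gamma\ge1/2$. The update may have jumps, and a local version covers deep ReLU networks under a margin condition. The bound replaces the main theorem of Sridhar and Johansen (2025), whose stated rate we show cannot hold. The main tool is a Fuk--Nagaev inequality for noise evaluated along the iterates themselves.
\end{abstract}

\section{Introduction}

Temporal difference (TD) learning~\cite{sutton} estimates the value function of a policy from a stream of transitions. Its finite-sample theory is well developed for linear models and geometrically mixing chains~\cite{bhandari,srikant,samsonov,lee}. Much less is known when the chain can remain in one region for a long time, or when the update is a rough function of the parameters.

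Sridhar and Johansen~\cite{sj} took up both difficulties. For a polynomially ergodic chain with exponent $\beta>1$ and a bounded $\gamma$-H\"older update, their main theorem asserts that, with probability $1-\delta$,
\begin{equation}\label{eq:sj}
\|\theta_t-\theta^*\|\le C_\delta t^{-\beta/2}+C'_\delta\alpha_t^\gamma ,
\end{equation}
with constants logarithmic in $1/\delta$. This cannot hold as stated. It lacks a stability hypothesis (Section~\ref{sec:drift}), and even on stable instances both the rate and the dependence on $\delta$ fail (Section~\ref{sec:lower}). We find the correct bound, prove it under weaker mixing and regularity conditions, and show that it is optimal.

The algorithm is the plain recursion
\begin{equation}\label{eq:td}
\theta_{k+1}=\theta_k+\alpha_k\bigl(r_{k+1}+\rho f_{\theta_k}(s_{k+1})-f_{\theta_k}(s_k)\bigr)\nabla_\theta f_{\theta_k}(s_k),
\end{equation}
with no projection, averaging or subsampling. Theorem~\ref{thm:main} bounds its error by a Gaussian term, a H\"older term and a heavy-tailed mixing term. It allows every $\beta>0$, linearly growing updates, and discontinuities. Theorem~\ref{thm:local} needs the assumptions on the update only near a solution. Theorems~\ref{thm:lower1} and~\ref{thm:lower2} give matching lower bounds. The second of these is a purely nonlinear effect: on a chain with three states, a H\"older gradient holds TD(0) at distance $c\alpha_t^\gamma$ from its fixed point along every trajectory.

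\paragraph{Notations.}
The discount factor is $\rho\in[0,1)$, and $\gamma$ is reserved for the H\"older exponent. The step sizes are $\alpha_k=\alpha_1k^{-\eta}$ with $\alpha_1>0$ and $\eta\in(0,1]$. We write $\|\cdot\|$ for the Euclidean norm, $\pi(g)=\int g\,d\pi$, and $\|\nu-\pi\|_{\rm TV}=\sup_A|\nu(A)-\pi(A)|$. Time intervals consist of integers. We set
\[
\ell(\alpha)=\log(e+1/\alpha)\ \text{ if }\beta=1,\qquad \ell(\alpha)=1\ \text{ otherwise}.
\]
The positive constants $c,C$ may change from line to line. They depend on $\alpha_1$, $\eta$, the initial error and the constants in the assumptions. They do not depend on $t$, on $\delta$, on the target accuracy, or otherwise on the dimension.

\section{Related Work}

The closest work is~\cite{sj}, from which we take the problem and the H\"older setting. The term $\alpha_t^\gamma$ already appears in~\eqref{eq:sj}. We prove that it belongs in the bound, and we replace $t^{-\beta/2}$ by two other terms.

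Agarwal and Duchi~\cite{ad}, building on~\cite{duchi}, treat averaged online algorithms with $\beta$-mixing data and convex losses on a bounded domain. Optimizing the lag in their strongly convex bound gives a parameter error of order $(t^{-\beta}/\delta)^{1/(2+2\beta)}$, up to logarithms. They need no smoothness. Our mixing term has twice that outer exponent, and it applies to the last iterate of a recursion that need not be a gradient method.

Agrawal, Maguluri and Zubeldia~\cite{amz} prove maximal concentration bounds for nonlinear stochastic approximation, together with worst-case examples. Their Markov chain is finite and the solution of its Poisson equation is Lipschitz in the parameter. Kong and Srikant~\cite{kong} obtain Wasserstein and concentration bounds with geometrically ergodic noise. For unprojected linear TD(0), high-probability bounds under geometric mixing appear in~\cite{samsonov,lee}.

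Chandak et al.~\cite{chandak} give moment bounds for strongly monotone stochastic approximation under long-range dependent noise. Our concern is the tail of the error and its interaction with rough updates. Fort et al.~\cite{fort} prove almost sure convergence for discontinuous updates that are continuous on average. Assumption~\ref{ass:holder} below is in the spirit of their condition.

\paragraph{Comparison Summary.}
Table~\ref{tab} lists these settings. To our knowledge, matching upper and lower error quantiles for nonlinear TD(0) under polynomial mixing, and the threshold $\gamma=1/2$, are new.

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
 & \cite{ad} & \cite{samsonov} & \cite{amz} & \cite{chandak} & This paper\\
\midrule
Iterate & Averaged & Averaged & Last & Last & Last\\
Dependence & $\beta$-mixing & Geometric & Finite chain & Long-range & Polynomial\\
Update & Convex loss & Linear & Lipschitz & Monotone & H\"older with jumps\\
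Guarantee & Tail & Tail & Tail & Moments & Tail\\
Unconstrained & No & Yes & Yes & Yes & Yes\\
\bottomrule
\end{tabular}
\caption{Finite-sample results with dependent data.}\label{tab}
\end{table}

\paragraph{Tools for Polynomial Mixing.}
For sums of a \emph{fixed} function of a mixing sequence, the polynomial tail that we obtain goes back to Rio's Fuk--Nagaev inequality~\cite{rio}. Dedecker, Gou\"ezel and Merlev\`ede~\cite{dgm} showed that it is sharp for Markov chains. Here the function changes with the iterate. Our proof borrows alternating blocks~\cite{yu}, comparison with an earlier iterate~\cite{duchi,srikant}, the recursive proof of Marcinkiewicz--Zygmund inequalities~\cite{rio}, and the epochs used in lock-in estimates~\cite{borkar,karmakar}. To avoid losses, we compare with earlier iterates at all dyadic lags and let the accuracy vary between epochs.

\section{Problem Setup}

\subsection{Markov Reward Process}

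A fixed policy generates states $s_k$ in a standard Borel space and bounded rewards $r_{k+1}$. The transitions $z_k=(s_k,r_{k+1},s_{k+1})$, $k\ge1$, form a Markov chain on a space $\Z$, with kernel $P$ and invariant law $\pi$. The chain need not start from $\pi$. Let $\F_k$ be the $\sigma$-field generated by $z_1,\dots,z_k$.

\subsection{TD(0) with General Function Approximation}

Starting from a deterministic $\theta_1\in\R^d$, we write~\eqref{eq:td} as $\theta_{k+1}=\theta_k-\alpha_kF(\theta_k,z_k)$, where
\[
F(\theta,z)=-\bigl(r+\rho f_\theta(s')-f_\theta(s)\bigr)\nabla_\theta f_\theta(s),\qquad z=(s,r,s').
\]
Where $f$ is not differentiable, any fixed measurable choice of gradient may be used. The mean update is $\bar F(\theta)=\pi(F(\theta,\cdot))$. Our upper bounds hold for every measurable $F$ that satisfies the assumptions below.

\subsection{Fixed Points and Regularity}

Fix a differentiable function $W:\R^d\to[0,\infty)$ with $2$-Lipschitz gradient, and measure the error by $D=\sqrt W$. The main case is
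\[
D(\theta)=\|\theta-\theta^*\|,\qquad \bar F(\theta^*)=0 .
\]
Other choices allow weighted norms and non-isolated solutions. Fix also $\kappa\in\{0,1\}$ and put $\sigma(\theta)=1+\kappa D(\theta)$. The value $\kappa=0$ corresponds to bounded updates and $\kappa=1$ to linear growth.

\begin{assumption}[Growth]\label{ass:growth}
There is $G\ge1$ with $\|F(\theta,z)\|\le G\sigma(\theta)$ for all $\theta,z$.
\end{assumption}

\begin{assumption}[H\"older Continuity up to Rare Jumps]\label{ass:holder}
There are $\gamma\in(0,1]$ and $K,L\ge0$ with the following property. For every $\theta$ and $h\in(0,1]$ there is a measurable $\N\subset\Z$ with $\pi(\N)\le Kh$ such that
\[
\|F(\theta',z)-F(\theta'',z)\|\le L\,\sigma(\theta)^{1-\gamma}\|\theta'-\theta''\|^\gamma
\]
for all $z\notin\N$ and all $\theta',\theta''$ within distance $h\sigma(\theta)$ of $\theta$.
\end{assumption}

The bounded H\"older updates of~\cite{sj} have $\kappa=K=0$. (That paper exempts a Lebesgue-null set of parameters. We do not, since the iterates may lie in such a set.) With $K>0$, the map $F(\cdot,z)$ may be discontinuous for every $z$.

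\section{Stability and Mixing Conditions}

\subsection{Polynomial Mixing}

Let $b_n(z)=\|P^n(z,\cdot)-\pi\|_{\rm TV}$. This quantity is nonincreasing in $n$.

\begin{assumption}[Polynomial Mixing]\label{ass:mix}
There are $\beta>0$ and $B\ge1$ such that $\E\,b_n(z_k)\le Bn^{-\beta}$ for all $k,n\ge1$.
\end{assumption}

The law of $z_k$ then tends to $\pi$ in total variation, so $\pi(b_n)\le Bn^{-\beta}$ as well. It suffices to check the assumption for the state chain, because passing to transitions shifts the lag by one. It therefore follows from the polynomial ergodicity bound $b_n(s)\le C(1+V(s))n^{-\beta}$ assumed in~\cite{sj}, together with $\sup_k\E V(s_k)<\infty$, which is used in the proofs there.

\subsection{Lyapunov Drift Condition}\label{sec:drift}

\begin{assumption}[Stable Mean Update]\label{ass:drift}
There is $\mu>0$ such that, for all $\theta$,
\[
\langle\nabla W(\theta),\bar F(\theta)\rangle\ge2\mu\,\frac{W(\theta)\,\sigma(\theta)}{1+D(\theta)} .
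\]
\end{assumption}

In the main case with $\kappa=1$, this reads $\langle\theta-\theta^*,\bar F(\theta)\rangle\ge\mu\|\theta-\theta^*\|^2$. The version with $\kappa=0$ is weaker far from $\theta^*$, as it must be for a bounded update.

The theorem in~\cite{sj} has no condition of this kind, but one is needed. With a single state, zero reward and $f_\theta=e^{-\theta^2}$, the update $F(\theta)=-2(1-\rho)\theta e^{-2\theta^2}$ is bounded and Lipschitz. Its only zero is $\theta^*=0$, and $|\theta_k|$ increases from every nonzero start.

\section{Handling Data Dependencies}

The basic estimate concerns one block of $m$ steps. The functions being summed may depend on the past in any way, provided they change slowly. A weight $w$ selects the part of the initial law that lies below $\pi$.

\begin{lemma}[One Block]\label{lem:block}
Let $\gamma<\beta$, $m\ge1$ and $0<\alpha\le1/m$. Let $(z_k)_{k\ge0}$ be Markov with kernel $P$ relative to a filtration $(\F_k)$, where $\pi(b_n)\le Bn^{-\beta}$. Let $g_0,\dots,g_{m-1}$ be adapted, jointly measurable random functions on $\Z$ with
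\[
\pi(g_k)=0,\qquad\|g_k\|_\infty\le1,\qquad\|g_{k+j}-g_k\|_\infty\le j/m+(\alpha j)^\gamma .
\]
Let $w\in[0,1]$ be $\F_0$-measurable with $\E[w\mathbf 1\{z_0\in\cdot\}]\le\pi$. Then $Y=m^{-1}\sum_{k<m}g_k(z_k)$ satisfies
\[
\E[we^{\lambda Y}]\le\exp\Bigl(C_0\bigl[\lambda(v+\alpha^\gamma)+\lambda^2v+e^{2\lambda}\zeta\bigr]\Bigr)\qquad(\lambda\ge0),
\]
where $C_0$ depends only on $B,\beta,\gamma$, and
\[
v=\frac1m\sum_{k=1}^mk^{-\beta},\qquad\zeta=m^{-\beta}+m^{-3/2}+(\alpha^2m)^\gamma .
\]
\end{lemma}

\begin{proof}
We telescope over dyadic lags to bound the first, second and fourth moments of $Y$. See Appendix~\ref{app:block}.
\end{proof}

The factor $e^{2\lambda}$ multiplies $\zeta$ and not the variance $v$. This is what keeps extra logarithms out of the final bound.

\section{Error Decomposition}

Throughout this section we assume
\begin{equation}\label{eq:gamma}
\gamma\le\min\{1/2,\ \beta/(1+\beta)\}.
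\end{equation}
Appendix~\ref{app:main} shows that this loses no generality.

\subsection{Separating Drift from Noise}

Let $\varphi(u)=u$ if $\kappa=0$ and $\varphi(u)=\log(1+u)$ if $\kappa=1$. For an accuracy $x\in(0,1]$ define
\[
\Delta=\varphi(D),\qquad\Psi_x=\varphi\bigl(\sqrt{x^2+W}\bigr),\qquad
\xi_x(\theta,z)=\langle\nabla\Psi_x(\theta),\bar F(\theta)-F(\theta,z)\rangle .
\]
Thus $\Psi_x$ is a smoothed error with $\Delta\le\Psi_x\le\Delta+x$, and $\xi_x$ is the noise that it sees.

\begin{definition}[Good Epochs]
An \emph{epoch} is an interval $I=[\tau,\tau')$ with $\tau'\le2\tau$ and $16/\mu\le\sum_{k\in I}\alpha_k\le17/\mu$. It is \emph{$x$-good} if
\[
\Bigl|\sum_{k\in J}\alpha_k\xi_x(\theta_k,z_k)\Bigr|\le x/4\qquad\text{for every interval }J\subset I .
\]
\end{definition}

Suppose that $\eta<1$, or that $\eta=1$ and $\alpha_1\mu\ge25$. For large $\tau$ we then have $\alpha_\tau\le1/\mu$ and $\sum_{\tau\le k<2\tau}\alpha_k>17/\mu$. Hence, beyond a fixed time, consecutive epochs can be chosen greedily in either direction.

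\begin{lemma}[Progress on a Good Epoch]\label{lem:det}
Under Assumptions~\ref{ass:growth} and~\ref{ass:drift}, $\Delta(\theta_{k+1})\le\Delta(\theta_k)+G\alpha_k$ for all $k$. There is $C_1\ge1$ such that, if $[\tau,\tau')$ is $x$-good and $C_1\sqrt{\alpha_\tau}\le x\le1$, then
\[
\Delta(\theta_k)\le\Delta(\theta_\tau)+2x\quad(\tau\le k\le\tau'),\qquad
\Delta(\theta_{\tau'})\le\max\{2x,\ \Delta(\theta_\tau)-2x\}.
\]
\end{lemma}

\begin{proof}
We expand $\Psi_x$ along the recursion from the last time at which $D<x$. See Appendix~\ref{app:det}.
\end{proof}

\subsection{Concentration of the Noise Term}

For a sufficiently small constant $c>0$, which may decrease from one use to the next, write
\[
\T(\alpha,x)=\exp\Bigl(-\frac{cx^2}{\alpha\,\ell(\alpha)}\Bigr)+\frac{\alpha^\beta}{x^{1+\beta}} .
\]

\begin{lemma}[Fuk--Nagaev Inequality along the Iterates]\label{lem:conc}
Suppose that Assumptions~\ref{ass:growth}, \ref{ass:holder} and~\ref{ass:mix} hold. Let $I=[\tau,\tau')$ be an epoch and $\alpha=\alpha_\tau$. If $C_1$ is large enough and $C_1\alpha^\gamma\le x\le1$, then
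\begin{align}
\Pp(I\text{ is not $x$-good})&\le C\,\T(\alpha,x),\label{eq:conc}\\
\Pp(I\text{ is not $1$-good}\mid\F_{\tau-l})&\le C\alpha^\beta+Cb_l(z_{\tau-l})\qquad(1\le l<\tau).\label{eq:cond}
\end{align}
\end{lemma}

\begin{proof}
We cut $I$ into blocks of length proportional to $x/\alpha$, apply Lemma~\ref{lem:block} to each, and join the blocks with a truncated exponential supermartingale. See Appendix~\ref{app:conc}.
\end{proof}

\section{TD(0): High-Probability Error Bounds for Nonlinear Function Approximation}

\subsection{Global Error Bound}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that Assumptions~\ref{ass:growth}, \ref{ass:holder}, \ref{ass:mix} and~\ref{ass:drift} hold with any $\beta>0$ and $\gamma\in(0,1]$. Let $\eta\in(0,1)$ and $\alpha_1>0$ be arbitrary. Then, for all $t\ge1$,
\begin{equation}\label{eq:tail}
\Pp\bigl(D(\theta_t)>x\bigr)\le C\,\T(\alpha_t,x)\qquad\text{whenever }C\alpha_t^\gamma\le x\le1 .
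\end{equation}
Consequently, if $C\alpha_t^\beta\le\delta<1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
D(\theta_t)\le C\Bigl[\sqrt{\alpha_t\,\ell(\alpha_t)\log(2/\delta)}+\alpha_t^\gamma+\bigl(\alpha_t^\beta/\delta\bigr)^{1/(1+\beta)}\Bigr].
\end{equation}
If $\eta=1$ and $\alpha_1\mu\ge25$, then \eqref{eq:tail} holds with an additional term $Ct^{-c}$, and \eqref{eq:main} holds for $Ct^{-c}\le\delta<1$.
\end{theorem}

\begin{proof}
We first show that $\Delta(\theta_t)\le2$ unless a fixed fraction of some run of recent epochs is bad. We then halve the error in each of the last $\log_2(1/x)$ epochs. Earlier epochs need less accuracy, so their failure probabilities are summable. See Appendix~\ref{app:main}.
\end{proof}

For $\beta>1$ and $\gamma\ge1/2$, the case $\eta=1$ gives accuracy $\varepsilon$ at fixed confidence after $O(\varepsilon^{-2})$ steps. A lower bound on $\alpha_1\mu$ is needed in that case, since the noiseless update $F(\theta)=\mu\theta$ converges like $t^{-\alpha_1\mu}$.

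\subsection{Local Error Bound and ReLU Networks}

Nonlinear models are often stable only near a solution. The same bound holds there, still without projection.

\begin{theorem}[Local Version]\label{thm:local}
Let $\eta\in(0,1)$, $\kappa=0$, $R\in(0,1]$, and let $\U\subset\{D\le1\}$ be closed and nonempty. Suppose that Assumption~\ref{ass:mix} holds, that Assumption~\ref{ass:drift} holds on $\U$, and that Assumptions~\ref{ass:growth} and~\ref{ass:holder} hold when all parameters in them lie within distance $R$ of $\U$. Then, for $C\alpha_t^\gamma\le x\le1$,
\[
\Pp\bigl(D(\theta_t)>x,\ \theta_k\in\U\text{ for all }t/2\le k\le t\bigr)\le C\,\T(\alpha_t,x).
\]
If $\U=\{D\le R\}$, then for every $\tau\ge1$,
\[
\Pp\bigl(D(\theta_\tau)\le R/2,\ \theta_k\notin\U\text{ for some }k\ge\tau\bigr)\le C\sum_{k\ge\tau}\alpha_k^{1+\beta}.
\]
The constants may also depend on $R$.
\end{theorem}

\begin{proof}
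We cut off $F$ outside $\U$ and reuse the two epoch lemmas. See Appendix~\ref{app:local}.
\end{proof}

The escape bound tends to zero when $\eta(1+\beta)>1$. The local drift condition holds, for instance, if $\bar F$ is differentiable at a zero $\theta^*$ and its Jacobian has eigenvalues with positive real parts. One takes for $W$ a multiple of the quadratic form given by the Lyapunov equation.

\begin{corollary}[Deep ReLU Networks]\label{cor:relu}
Let $f_\theta$ be a feedforward ReLU network of any depth with bounded inputs, where $\theta$ collects the trained weights. Let $\U$ be bounded. Suppose that every hidden pre-activation $a(\theta,s)$ satisfies $\pi\{|a(\theta,s)|\le h\}\le K_0h$ for all $h>0$ and all $\theta$ within distance $R$ of $\U$. If the mixing and drift hypotheses of Theorem~\ref{thm:local} hold, then its conclusions hold with $\gamma=1$ for gradients computed by backpropagation.
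\end{corollary}

\begin{proof}
On a bounded parameter set, the output and the pre-activations are bounded and $\Lambda$-Lipschitz in $\theta$, uniformly in $s$, and the gradients are bounded. Given $\theta$ and $h$, let $\N$ consist of the transitions for which some $|a(\theta,s)|\le\Lambda h$. A union bound gives $\pi(\N)\le Ch$. Outside $\N$, the activation pattern at $s$ is constant on the ball of radius $h$. There $\nabla_\theta f_\theta(s)$ is a polynomial in $\theta$ with bounded degree and coefficients. The TD error is also bounded and Lipschitz, so $F(\cdot,z)$ is Lipschitz on that ball.
\end{proof}

Thus the jumps of the ReLU gradient do not affect the order of the bound. Stability remains a hypothesis, and the constants depend on the architecture.

\section{TD(0): Matching Lower Bounds}\label{sec:lower}

Fix any $\rho\in[0,1)$, $\alpha_1>0$ and $\eta\in(0,1]$. Both examples are instances of~\eqref{eq:td} with $d=1$, $\theta^*=0$, $D(\theta)=|\theta|$ and $K=0$. Both satisfy all four assumptions, and neither depends on $t$ or $\delta$.

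\begin{theorem}[The Gaussian and Mixing Terms]\label{thm:lower1}
For every $\beta>0$ there is an instance with mixing exponent $\beta$ and Lipschitz update such that, for all large $t$ and all $\alpha_t^\beta\le\delta\le c$,
\[
\Pp\Bigl(|\theta_t|\ge c\Bigl[\sqrt{\alpha_t\,\ell(\alpha_t)\log(2/\delta)}+\bigl(\alpha_t^\beta/\delta\bigr)^{1/(1+\beta)}\Bigr]\Bigr)>\delta .
\]
If $\alpha_1\le1$, the update can be taken bounded.
\end{theorem}

\begin{proof}
We use the sticky chain of Doukhan, Massart and Rio~\cite{dmr}. Many short runs produce the first term, and one long run produces the second. See Appendix~\ref{app:lower1}.
\end{proof}

\begin{theorem}[The H\"older Term]\label{thm:lower2}
For every $\gamma\in(0,1)$ there is an instance on an irreducible aperiodic chain with three states, with a bounded $\gamma$-H\"older update, for which
\[
\theta_t\ge(\alpha_t/2)^\gamma\qquad\text{for all }t\ge k_0
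\]
along every trajectory. Here $k_0$ is deterministic.
\end{theorem}

\begin{proof}
We place narrow bumps in the gradient, accumulating at $\theta^*$. A bump of width comparable to $\alpha_t$ lengthens the outward step but not the return step, and so acts as a barrier. See Appendix~\ref{app:lower2}.
\end{proof}

For $\eta<1$, these theorems show that \eqref{eq:main} has the optimal order in $t$ and $\delta$ throughout $C\alpha_t^\beta\le\delta\le c$. For $\delta\le\alpha_t^\beta$, no bound tending to zero is possible. At a fixed small $\delta$, the worst-case error has order
\[
\alpha_t^{\min\{1/2,\ \gamma,\ \beta/(1+\beta)\}}\quad(\beta\ne1),\qquad
\alpha_t^\gamma+\sqrt{\alpha_t\log(1/\alpha_t)}\quad(\beta=1).
\]

The H\"older term is caused by dependence. For independent samples from $\pi$, the variables $\xi_x(\theta_k,z_k)$ are bounded martingale differences. The maximal Azuma--Hoeffding inequality then replaces Lemma~\ref{lem:conc}, and our proof gives the rate $\sqrt{\alpha_t}$ for every $\gamma$.

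Theorem~\ref{thm:lower1} also disproves~\eqref{eq:sj}. With $\gamma=1$, $\beta>1$ and $\delta$ fixed, the right side of~\eqref{eq:sj} is $o(\sqrt{\alpha_t})$. With $\delta=\alpha_t^\beta$, it tends to zero for every $\gamma$, whereas the error exceeds a constant with probability greater than $\delta$.

\section{Conclusion and Discussion}

The error of stable nonlinear TD(0) under polynomial mixing has three sources: Gaussian fluctuations, trapping by a rough gradient, and long excursions of the chain. We have found the order of each in time and confidence. The following questions remain open.
\begin{enumerate}
\item What is the optimal dependence on $\mu$, $B$ and the discount factor? We have not optimized the constants.
\item For $\eta=1$, what is the widest range of $\delta$ on which \eqref{eq:main} holds?
\item Does the bound survive if total variation mixing is replaced by covariance decay alone?
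\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ad} A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{amz} S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.
\bibitem{bhandari} J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem{borkar} V. S. Borkar. On the lock-in probability of stochastic approximation. \emph{Combin. Probab. Comput.}, 11, 2002.
\bibitem{chandak} S. Chandak, A. K. Yadav, A. \"Ozg\"ur and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648, 2026.
\bibitem{dgm} J. Dedecker, S. Gou\"ezel and F. Merlev\`ede. Large and moderate deviations for bounded functions of slowly mixing Markov chains. \emph{Stoch. Dyn.}, 18, 2018.
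\bibitem{dmr} P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 30, 1994.
\bibitem{duchi} J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{fort} G. Fort, E. Moulines, A. Schreck and M. Vihola. Convergence of Markovian stochastic approximation with discontinuous dynamics. \emph{SIAM J. Control Optim.}, 54, 2016.
\bibitem{karmakar} P. Karmakar and S. Bhatnagar. Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured. arXiv:1601.02217, 2016.
\bibitem{kong} S. T. Kong and R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445, 2026.
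\bibitem{lee} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.
\bibitem{ms} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.
\bibitem{rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{samsonov} S. Samsonov, D. Tiapkin, A. Naumov and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. \emph{COLT}, 2024.
\bibitem{sj} A. Sridhar and A. Johansen. Convergence of TD(0) under polynomial mixing with nonlinear function approximation. arXiv:2502.05706, 2025.
\bibitem{srikant} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
\bibitem{sutton} R. S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3, 1988.
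\bibitem{yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:block}: One Block}\label{app:block}

Write $\E_w[X]=\E[wX]$, an integral against a measure of mass at most one. Sums over $j$ in this proof run over the powers of two in $[1,m]$. Note that
\begin{equation}\label{eq:sums}
\frac1m\sum_jj^{1-\beta}\le2v,\qquad\sum_jj^{-\beta}(\alpha j)^\gamma\le C\alpha^\gamma,\qquad\sum_j(\alpha j)^\gamma\le C(\alpha m)^\gamma\le C .
\end{equation}

\paragraph{1) Dyadic telescoping.}
By invariance of $\pi$ and the condition on $w$,
\begin{equation}\label{eq:bw}
\E_w\,b_j(z_k)\le\pi(P^kb_j)\le Bj^{-\beta}\qquad(k\ge0).
\end{equation}
Let $(h_k)$ be bounded adapted random functions with $\pi(h_k)=0$, and set $h_k=0$ for $k<0$. Then
\[
h_k=(h_k-h_{k-1})+\sum_{j\le k}(h_{k-j}-h_{k-2j}).
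\]
The term indexed by $j$ is $\F_{k-j}$-measurable and has $\pi$-mean zero. Conditioning on $\F_{k-j}$ gives
\begin{equation}\label{eq:tele}
|\E_wh_k(z_k)|\le\E_w\|h_k-h_{k-1}\|_\infty+2\sum_{j\le k}\E_w\bigl[b_j(z_{k-j})\|h_{k-j}-h_{k-2j}\|_\infty\bigr].
\end{equation}
We use this with explicit measurable upper bounds in place of the sup norms.

\paragraph{2) The mean.}
Take $h_k=g_k$. Exactly one difference in~\eqref{eq:tele} involves a negative index. It is the first if $k=0$, and otherwise the one with $j\le k<2j$. It contributes at most $C(k+1)^{-\beta}$. The others contribute at most $C\sum_jj^{-\beta}[j/m+(\alpha j)^\gamma]$. Averaging over $k$ and using~\eqref{eq:sums},
\[
|\E_wY|\le C(v+\alpha^\gamma).
\]

\paragraph{3) Second and fourth moments.}
Let $p\in\{2,4\}$. Put $S_k=m^{-1}\sum_{0\le l<k}g_l(z_l)$, so that $S_k=0$ for $k\le0$ and $|S_k|\le1$. Let $M=\max_{k\le m}(\E_wS_k^p)^{1/p}$. With $h_k=S_k^{p-1}g_k$, Taylor's formula gives
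\[
S_{k+1}^p\le S_k^p+\frac pmh_k(z_k)+\frac C{m^2}\bigl(|S_k|^{p-2}+|S_{k+1}|^{p-2}\bigr).
\]
For $l<k$, including negative $l$, we have $|S_k-S_l|\le(k-l)/m$. Therefore
\[
\|h_k-h_l\|_\infty\le C\,\frac{k-l}m\bigl(|S_k|^{p-2}+|S_l|^{p-2}\bigr)+|S_l|^{p-1}\bigl(\alpha(k-l)\bigr)^\gamma .
\]
By H\"older's inequality, \eqref{eq:bw} and $b_j\le1$,
\[
\E_w\bigl[b_j(z_k)|S_l|^{p-i}\bigr]\le(Bj^{-\beta})^{i/p}M^{p-i}\qquad(i=1,2).
\]
Insert these bounds in~\eqref{eq:tele} and sum the Taylor inequality over $k$. We obtain
\[
M^p\le CM^{p-2}\,\frac1m\sum_jj^{1-2\beta/p}+CM^{p-1}\sum_jj^{-\beta/p}(\alpha j)^\gamma ,
\]
where the Taylor remainder is absorbed by the term $j=1$. Solving this quadratic inequality in $M$,
\[
M^p\le C\Bigl(\frac1m\sum_jj^{1-2\beta/p}\Bigr)^{p/2}+C\Bigl(\sum_jj^{-\beta/p}(\alpha j)^\gamma\Bigr)^p .
\]
By H\"older's inequality and~\eqref{eq:sums}, the second term is at most
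\[
C\Bigl(\sum_jj^{-\beta}(\alpha j)^\gamma\Bigr)\Bigl(\sum_j(\alpha j)^\gamma\Bigr)^{p-1}\le C(\alpha^2m)^\gamma .
\]
For $p=2$ the first term is at most $Cv$. For $p=4$ it is at most $Cm^{-\beta}$ if $\beta<2$, and at most $Cm^{-2}\log^2(2m)\le Cm^{-3/2}$ if $\beta\ge2$. Hence
\[
\E_wY^2\le C(v+\zeta),\qquad\E_wY^4\le C\zeta .
\]

\paragraph{4) The exponential moment.}
For real $u$ we have $e^u\le1+u+u^2+u^4e^{|u|}$. Take $u=\lambda Y$, and use $|Y|\le1$ and $\lambda^2+\lambda^4e^\lambda\le Ce^{2\lambda}$. Steps 2 and 3 and the inequality $1+y\le e^y$ give the claim.\qed

\subsection{Proof of Lemma~\ref{lem:det}: Progress on a Good Epoch}\label{app:det}

\paragraph{1) Regularity of the smoothed error.}
Since $0\le W(\theta-\nabla W(\theta)/2)\le W(\theta)-\|\nabla W(\theta)\|^2/4$, we have $\|\nabla W\|\le2D$. So $u=\sqrt{x^2+W}$ is $1$-Lipschitz. Letting $x\to0$ shows that $D$ and $\sigma$ are $1$-Lipschitz too. Concavity of $\varphi$ and $\varphi'(D)=1/\sigma$ now give $\Delta(\theta_{k+1})\le\Delta(\theta_k)+G\alpha_k$.

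Put $q(u)=u(1+\kappa u)$. Then $\nabla\Psi_x=\nabla W/(2q(u))$, and so
\begin{equation}\label{eq:grad}
\|\nabla\Psi_x\|\le1/\sigma .
\end{equation}
Since $q'(u)\le2q(u)/u$, the product rule bounds the local Lipschitz constant of $\nabla\Psi_x$ by $3/q(u)$. Also $u\ge\max\{x,D\}\ge x\sigma/2$, so $q(u)\ge x\sigma^2/2$. Consequently, on the ball of radius $\sigma(\vartheta)/2$ around any point $\vartheta$,
\begin{equation}\label{eq:ball}
\tfrac12\sigma(\vartheta)\le\sigma\le\tfrac32\sigma(\vartheta),\qquad\operatorname{Lip}(\nabla\Psi_x)\le\frac{24}{x\,\sigma(\vartheta)^2}.
\end{equation}
This step does not use Assumption~\ref{ass:drift}.

\paragraph{2) One step.}
Assumption~\ref{ass:drift} gives $\langle\nabla\Psi_x,\bar F\rangle\ge0$ everywhere. Where $D\ge x$, we have $q(u)\le2D\sigma$, and hence
\[
\langle\nabla\Psi_x,\bar F\rangle\ge\frac{\mu D}{2(1+D)}\ge\frac{\mu x}4 .
\]
Take $C_1^2\ge\max\{2G,\,816G^2/\mu\}$. Then $G\alpha_k\le1/2$ in the epoch, and~\eqref{eq:ball} yields
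\[
\Psi_x(\theta_{k+1})\le\Psi_x(\theta_k)-\frac{\mu x}4\alpha_k\mathbf 1\{D(\theta_k)\ge x\}+\alpha_k\xi_x(\theta_k,z_k)+\frac{12G^2\alpha_k^2}x .
\]
Over any subinterval of an $x$-good epoch, each of the last two terms sums to at most $x/4$.

\paragraph{3) Summation.}
Fix $k\in[\tau,\tau']$. If $D(\theta_j)<x$ for some $j\in[\tau,k)$, summing from $j$ gives $\Delta(\theta_k)\le\sqrt2\,x+x/2\le2x$. Otherwise, summing from $\tau$ gives
\[
\Delta(\theta_k)\le\Delta(\theta_\tau)+\frac{3x}2-\frac{\mu x}4\sum_{\tau\le j<k}\alpha_j .
\]
At $k=\tau'$ the subtracted term is at least $4x$. Both claims follow. The bound at time $k$ uses Assumption~\ref{ass:drift} only at $\theta_\tau,\dots,\theta_{k-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}: Fuk--Nagaev Inequality along the Iterates}\label{app:conc}

We choose constants $A\ge2G$, $\Gamma\ge1$ and $C_1$, in that order. Put
\[
\epsilon=\frac1{32A\Gamma},\qquad m=\lfloor\epsilon x/\alpha\rfloor,\qquad n=\lfloor|I|/m\rfloor,\qquad h=3G\alpha m\le\frac12 .
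\]
Step sizes in $I$ are at least $\alpha/2$, so $n\alpha m\le34/\mu$. Once $\epsilon$ is fixed, a large $C_1$ ensures that $m\ge\epsilon x/(2\alpha)\ge1$, and then
\begin{equation}\label{eq:n}
n\le\frac{68}{\mu\epsilon x},\qquad n\alpha^\gamma\le1,\qquad nh\le\frac{102G}\mu .
\end{equation}

\paragraph{1) Blocks.}
Let $k_i=\tau+(i-1)m$ and
\[
Y_i=\frac1{A\alpha m}\sum_{k_i\le k<k_{i+1}}\alpha_k\xi_x(\theta_k,z_k)\qquad(1\le i\le n).
\]
By~\eqref{eq:grad}, $|\xi_x|\le2G$, so $|Y_i|\le1$. Suppose that all partial sums of $Y_2,Y_4,\dots$ and of $Y_3,Y_5,\dots$ have absolute value at most $\Gamma$. Allowing for the first block and one incomplete block, every initial segment of $I$ then has $|\sum\alpha_k\xi_x|\le A\alpha m(2+2\Gamma)\le x/8$. So $I$ is $x$-good. It remains to bound these partial sums.

\paragraph{2) Removing the jumps.}
Fix $i\ge2$ and condition on $\F_{k_{i-1}}$. This fixes $\vartheta=\theta_{k_{i-1}}$ and $z_{k_{i-1}}$. By induction and~\eqref{eq:ball}, each of the next $2m$ steps has length at most $\frac32G\alpha\sigma(\vartheta)$, and these iterates stay within $h\sigma(\vartheta)$ of $\vartheta$. Let $\N$ be the set given by Assumption~\ref{ass:holder} for $(\vartheta,h)$. Define
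\[
\phi(\theta,z)=-\langle\nabla\Psi_x(\theta),F(\theta,z)\rangle,\qquad
\phi^+(\theta,z)=\begin{cases}\phi(\theta,z),&z\notin\N,\\G,&z\in\N.\end{cases}
\]
Since $|\phi|\le G$ and $\xi_x=\phi-\pi(\phi)$, we have
\begin{equation}\label{eq:jump}
\xi_x\le\phi^+-\pi(\phi^+)+2GKh .
\end{equation}
For $k$ and $k+j$ in block $i$, Assumption~\ref{ass:holder}, \eqref{eq:grad} and~\eqref{eq:ball} give
\[
\|\phi^+(\theta_{k+j},\cdot)-\phi^+(\theta_k,\cdot)\|_\infty\le54G^2\,\frac{\alpha j}x+2L\bigl(\tfrac32G\alpha j\bigr)^\gamma .
\]
Moreover $|\alpha_{k+j}-\alpha_k|/\alpha\le j/\tau\le\alpha j/\alpha_1$, and $\alpha\le\alpha/x\le1/m$. So we can choose $A$, depending only on $G,L,\alpha_1$, such that
\[
g_{k-k_i}=\frac{\alpha_k}{A\alpha}\bigl[\phi^+(\theta_k,\cdot)-\pi(\phi^+(\theta_k,\cdot))\bigr]
\]
satisfies the conditions of Lemma~\ref{lem:block}, with time origin $k_i$. By~\eqref{eq:jump}, the average $Y$ in that lemma satisfies $Y_i\le Y+Kh$.

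\paragraph{3) One block given the earlier past.}
Under the conditioning, $z_{k_i}$ has law $\nu=P^m(z_{k_{i-1}},\cdot)$. Let $w$ be the density $d(\nu\wedge\pi)/d\nu$ evaluated at $z_{k_i}$. It is an admissible weight in Lemma~\ref{lem:block}, and $1-w$ has conditional mean $b_m(z_{k_{i-1}})$. Put
\[
\psi=\lambda Kh+C_0\bigl[\lambda(v+\alpha^\gamma)+\lambda^2v+e^{2\lambda}\zeta\bigr].
\]
Splitting $1=w+(1-w)$, we get for every $\F_{k_{i-1}}$-measurable $Q>0$ that
\begin{equation}\label{eq:trunc}
\E\bigl[\min\{1,Qe^{\lambda Y_i}\}\mid\F_{k_{i-1}}\bigr]\le\min\{1,Qe^\psi\}+b_m(z_{k_{i-1}}).
\end{equation}
Starting from $-\phi$ gives the same inequality for $-Y_i$.

\paragraph{4) Joining the blocks.}
Let $\Sigma_0=\Sigma_1=0$, $\Sigma_i=\Sigma_{i-2}+Y_i$, and
\[
H_i=\min\bigl\{1,\exp\bigl(\lambda(\Sigma_i-\Gamma)+(n-i)\psi\bigr)\bigr\}.
\]
The sum $\Sigma_{i-2}$ is $\F_{k_{i-1}}$-measurable. So \eqref{eq:trunc} gives $\E[H_i\mid\F_{k_{i-1}}]\le H_{i-2}+b_m(z_{k_{i-1}})$. Also $H_i=1$ when $\Sigma_i\ge\Gamma$. Optional stopping, for each parity and each sign, yields
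\begin{equation}\label{eq:stop}
\Pp(I\text{ is not $x$-good}\mid\F_\tau)\le4e^{-\lambda\Gamma+n\psi}+2\sum_{i=1}^n\E[b_m(z_{k_i})\mid\F_\tau].
\end{equation}

\paragraph{5) Choosing $\lambda$ and $\Gamma$.}
Suppose first that $nv\le1$ and $n\zeta\le1$. By~\eqref{eq:n},
\[
n\psi\le C_2(\lambda+\lambda^2nv+e^{2\lambda}n\zeta),
\]
where $C_2$ does not depend on $\Gamma$. Take
\[
\lambda=\min\Bigl\{\frac1{nv},\ \frac12\log\frac1{n\zeta}\Bigr\},\qquad\Gamma=2C_2+2\Gamma_0,\qquad\Gamma_0=\max\{1,\beta/\gamma^2\}.
\]
Then $-\lambda\Gamma+n\psi\le C_2-2\Gamma_0\lambda$. The first term in~\eqref{eq:stop} may therefore be replaced by
\begin{equation}\label{eq:two}
C\bigl[e^{-1/(nv)}+(n\zeta)^{\Gamma_0}\bigr].
\end{equation}
If $nv>1$ or $n\zeta>1$, this replacement is also valid, since \eqref{eq:two} is then at least one.

\paragraph{6) Conclusion.}
Now $\epsilon$ is fixed, so $m\asymp x/\alpha$ and $n\le C/x$. Put $p=\alpha^\beta x^{-1-\beta}$. By~\eqref{eq:gamma} and $\alpha^\gamma\le x\le1$, we have $\alpha^\beta\le p\le1$ and $x\ge\sqrt\alpha$. Since $v\le C(\ell(\alpha)/m+m^{-\beta})$,
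\begin{gather*}
nm^{-\beta}\le Cp,\qquad nv\le C\bigl(\alpha\,\ell(\alpha)/x^2+p\bigr),\\
n\zeta\le C\bigl(p+\alpha^{3/2}x^{-5/2}+\alpha^\gamma x^{\gamma-1}\bigr)\le C\bigl(p+\alpha^{\gamma^2}\bigr).
\end{gather*}
Thus $(n\zeta)^{\Gamma_0}\le Cp$. Using $e^{-c/p}\le Cp$, we see that \eqref{eq:two} is at most $C\T(\alpha,x)$. By Assumption~\ref{ass:mix}, the sum in~\eqref{eq:stop} has mean at most $nBm^{-\beta}\le Cp$. This proves~\eqref{eq:conc}.

For $x=1$ we have $n\le C$ and $\T(\alpha,1)\le C\alpha^\beta$. Since $k_i\ge\tau$ and $0\le b_m\le1$,
\[
\E[b_m(z_{k_i})\mid\F_{\tau-l}]\le\pi(b_m)+b_l(z_{\tau-l}).
\]
This proves~\eqref{eq:cond}.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Main Theorem}\label{app:main}

\paragraph{1) Reductions.}
Assumption~\ref{ass:holder} remains true, with $2L$ in place of $L$, if $\gamma$ is lowered to $\gamma'=\min\{\gamma,1/2,\beta/(1+\beta)\}$. If $\gamma'<\gamma$ and $x\le C\alpha_t^{\gamma'}$, then $\T(\alpha_t,x)$ is bounded below and \eqref{eq:tail} is trivial. So we may assume~\eqref{eq:gamma}. We may also take $t$ large, since $\T(\alpha_t,x)\ge\alpha_t^\beta$.

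Choose epochs backward from $t_0=t$, writing $I_i=[t_i,t_{i-1})$. Steps 2 and 3 prove that
\begin{equation}\label{eq:coarse}
\Pp(\Delta(\theta_t)>2)\le\begin{cases}C\alpha_t^\beta,&\eta<1,\\Ct^{-c},&\eta=1.\end{cases}
\end{equation}

\paragraph{2) A large error requires many bad epochs.}
For $\epsilon\in(0,1/2]$, let $q_*$ be the number of these epochs contained in $[\epsilon t,t)$ if $\eta<1$, or in $[t^\epsilon,t)$ if $\eta=1$. By the first claim of Lemma~\ref{lem:det}, for large $t$,
\[
\begin{array}{lll}
q_*\ge ct^{1-\eta},&\Delta(\theta_{t_{q_*}})\le C+C(\epsilon t)^{1-\eta}&(\eta<1),\\[2pt]
q_*\ge c\log t,&\Delta(\theta_{t_{q_*}})\le C+C\epsilon\log t&(\eta=1),
\end{array}
\]
with $c,C$ independent of $\epsilon$. Fix $\epsilon$ so small that $\Delta(\theta_{t_{q_*}})\le q_*$ for all large $t$.

Let $X_i$ indicate that $I_i$ is not $1$-good, and set $X_i=0$ for $i>q_*$. Put $U_i=(\Delta(\theta_{t_i})-2)_+$ and $\Lambda=2+17G/\mu$. Lemma~\ref{lem:det} gives
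\[
U_{i-1}\le(U_i-2+\Lambda X_i)_+\qquad(1\le i\le q_*).
\]
Suppose that $U_0>0$. Let $q$ be the least $i\le q_*$ with $U_i=0$, or $q_*$ if there is none. In either case $U_q\le q$, and $0<U_0\le U_q-2q+\Lambda\sum_{i\le q}X_i$. Hence
\begin{equation}\label{eq:fraction}
\frac1q\sum_{i\le q}X_i>\frac1\Lambda\qquad\text{for some }q\le q_* .
\end{equation}

\paragraph{3) Counting bad epochs.}
If $\eta=1$, then $q_*\le C\log t$. By~\eqref{eq:conc}, the probability of any bad epoch is at most $Ct^{-\epsilon\beta}\log t$, which proves~\eqref{eq:coarse}.

Let $\eta<1$ and $p=\alpha_t^\beta$. Step sizes in $[\epsilon t,t)$ are comparable to $\alpha_t$, so $\E X_i\le Cp$. For $i+2\le j\le q_*$, the variable $X_j$ is $\F_{t_{j-1}}$-measurable, and $l=t_i-t_{j-1}\ge c(j-i)/\alpha_t$. By~\eqref{eq:cond} and Assumption~\ref{ass:mix},
\[
\E X_iX_j\le Cp\,\E X_j+C\,\E b_l(z_{t_{j-1}})\le Cp^2+Cp\,(j-i)^{-\beta}.
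\]
For $|i-j|\le1$ we use $\E X_iX_j\le Cp$. It follows that
\[
\E\Bigl(\frac1q\sum_{i\le q}X_i\Bigr)^2\le Cp^2+Cp\,q^{-\min\{\beta,1/2\}}\qquad(q\ge1).
\]
On the event~\eqref{eq:fraction}, this average exceeds $1/(2\Lambda)$ for some power of two $q\le2t$. Markov's inequality and a union bound give probability at most $Cp^2\log t+Cp\le Cp$. This proves~\eqref{eq:coarse}.

\paragraph{4) Halving the error.}
Let $y=2^{-J}$, with $J$ a nonnegative integer and $y\ge2C_1\alpha_t^\gamma$. Then $t_J\ge yt\ge\sqrt{\alpha_1t}$. If $\eta<1$, we even have $t_J\ge t/2$, because $J=O(\log t)$. Since $\alpha_{t_i}\le2^i\alpha_t$, both epoch lemmas apply to $I_i$ at accuracy $2^{i-1}y$, for $1\le i\le J$.

If $I_i$ is $2^{i-1}y$-good and $\Delta(\theta_{t_i})\le2^{i+1}y$, then Lemma~\ref{lem:det} gives $\Delta(\theta_{t_{i-1}})\le2^iy$. Since $2^{J+1}y=2$, induction and~\eqref{eq:conc} yield
\[
\Pp(\Delta(\theta_t)>2y)\le\Pp(\Delta(\theta_{t_J})>2)+C\sum_{i\ge1}\Bigl[\exp\Bigl(-\frac{c\,2^iy^2}{\alpha_t\ell(\alpha_t)}\Bigr)+2^{-i}\frac{\alpha_t^\beta}{y^{1+\beta}}\Bigr].
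\]
We may assume $y^2\ge\alpha_t\ell(\alpha_t)$, since otherwise $\T(\alpha_t,y)$ is bounded below. The sum is then at most $C\T(\alpha_t,y)$. By~\eqref{eq:coarse} at time $t_J$, the first term is at most $C\alpha_t^\beta$ if $\eta<1$, and at most $Ct^{-c}$ if $\eta=1$. Finally, $\Delta\le2y\le2$ implies $D\le e^{2y}-1\le8y$. Choosing $y\in(x/16,x/8]$ proves~\eqref{eq:tail} and its version for $\eta=1$.

\paragraph{5) The confidence bound.}
Let $x$ be the right side of~\eqref{eq:main}, with a constant so large that each term of $C\T(\alpha_t,x)$ is at most $\delta/3$. For large $t$ and $\delta\ge C'\alpha_t^\beta$, with $C'$ large, we have $x\le1$. Enlarging $C'$ makes the range of $\delta$ empty for the remaining $t$. For $\eta=1$, take $c\le\beta$ and require also that $Ct^{-c}\le\delta/3$.\qed

\subsection{Proof of Theorem~\ref{thm:local}: Local Version}\label{app:local}

\paragraph{1) Cutting off the update.}
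Put $\chi(\theta)=(1-2\operatorname{dist}(\theta,\U)/R)_+$ and $\tilde F=\chi F$. Then $\tilde F$ satisfies Assumptions~\ref{ass:growth} and~\ref{ass:holder} globally. Indeed, for $h\le R/4$, a ball of radius $h$ either misses $\{\chi>0\}$ or lies within distance $R$ of $\U$, and $\chi$ is Lipschitz. For $h>R/4$ we take $\N=\Z$ and $K\ge4/R$.

From a given deterministic time onward, let $\tilde\theta_k$ follow the recursion with $\tilde F$, starting from the true iterate. The two sequences agree up to and including the first time they are outside $\U$. Lemma~\ref{lem:conc} applies to $\tilde\theta$, since its proof is conditional on the start of the epoch and does not use the drift condition.

\paragraph{2) The tail bound.}
Start $\tilde\theta$ at $\lceil t/2\rceil$, and repeat Steps 1 and 4 of Appendix~\ref{app:main}. On the event that the iterates stay in $\U$, Lemma~\ref{lem:det} applies and $\Delta(\theta_{t_J})\le1$. So \eqref{eq:coarse} is not needed, and the first claim follows.

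\paragraph{3) The escape bound.}
We may take $\tau$ large. Start $\tilde\theta$ at $\tau$, tile $[\tau,\infty)$ with epochs, and let $x=R/4$. Suppose that all epochs are $x$-good and $D(\theta_\tau)\le R/2$. By induction on time, Lemma~\ref{lem:det} gives $D\le R$ within each epoch and $D\le R/2$ at its end. By~\eqref{eq:conc}, an epoch $I$ starting at $\tau_i$ is bad with probability at most $C\alpha_{\tau_i}^\beta\le C\sum_{k\in I}\alpha_k^{1+\beta}$. Summing over epochs finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower1}: The Gaussian and Mixing Terms}\label{app:lower1}

\paragraph{1) The chain.}
States are pairs $(y,u)\in\{-1,1\}\times(0,1]$. With probability $1-u$ the chain stays where it is. Otherwise it \emph{refreshes}: it draws a fair sign and, independently, a new $u$ with density $(\beta+1)u^\beta$. Under the invariant law, $y$ is fair and $u$ has density $\beta u^{\beta-1}$. We start the chain from this law. The length $T$ of a run between refreshes satisfies
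\[
\E T=\frac{\beta+1}\beta,\qquad p_n:=\Pp(T\ge n)=(\beta+1)\int_0^1(1-u)^{n-1}u^\beta\,du\ge cn^{-1-\beta}.
\]

Couple a copy started at $(y,u)$ with a stationary copy, using common proposals and common uniform variables for the refresh decisions. They have met by time $n$ if some uniform variable lies below both initial values of $u$ and all $n$ proposed values. Hence
\[
b_n(y,u)\le(1-u)^n+\int_0^1(1-u')^n\bigl[\beta u'^{\,\beta-1}+n(\beta+1)u'^{\,\beta}\bigr]du'\le(1-u)^n+Cn^{-\beta}.
\]
Integration gives Assumption~\ref{ass:mix}. The same bound gives polynomial ergodicity in the sense of~\cite{sj}, with $V=u^{-\beta}$.

\paragraph{2) The model.}
Let the reward at $(y,u)$ be $(1-\rho)y$, let $f_\theta(s)=\theta$, and let $\theta_1=0$. Then $F=(1-\rho)(\theta-y)$, and the other assumptions hold with $\kappa=1$ and $\mu=1-\rho$. For the bounded version, use $f_\theta(s)=f_0(\theta)$, where
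\begin{equation}\label{eq:f0}
f_0(\theta)=\theta\quad(|\theta|\le1),\qquad f_0(\theta)=\operatorname{sgn}(\theta)\sqrt{2|\theta|-1}\quad(|\theta|>1).
\end{equation}
Here $f_0f_0'=\operatorname{sgn}(\theta)\min\{|\theta|,1\}$. So $F=(1-\rho)(f_0-y)f_0'$ is bounded and Lipschitz, and the assumptions hold with $\kappa=0$. If $\alpha_1\le1$, the iterates stay in $[-1,1]$ and the two versions coincide.

Writing $y_k$ for the sign at time $k$, we have
\[
\theta_t=\sum_{k<t}a_ky_k,\qquad a_k=(1-\rho)\alpha_k\prod_{k<j<t}\bigl(1-(1-\rho)\alpha_j\bigr).
\]
Put $\alpha=\alpha_t$ and $N=\lfloor t^\eta/2\rfloor\asymp1/\alpha$. The step sizes in the window $[t-N,t)$ sum to at most $\alpha_1$. So for large $t$, $a_k\ge c_1\alpha$ throughout the window.

A new run starts at $t-N$ with probability $\beta/(\beta+1)$. From any fixed initial state this probability has the same limit, so what follows also applies to such a start. Condition on this event. The subsequent run lengths $T_1,T_2,\dots$ are i.i.d. Given all run lengths, the signs of the runs are independent and fair.

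\paragraph{3) One long run.}
Let $x>0$ be at most a small constant, so that $n=\lceil x/(c_1\alpha)\rceil\le N/2$. Put $q=\lceil\min\{N/(8\E T),\,1/(4p_n)\}\rceil$. The events
\[
\Bigl\{T_i\ge n,\quad\max_{j<i}T_j<n,\quad\sum_{j<i}T_j\le N/2\Bigr\},\qquad1\le i\le q,
\]
are disjoint. By a union bound and Markov's inequality, each has probability at least $p_n/2$. On the $i$th event, the sign of run $i$ has coefficient at least $x$ in $\theta_t$. At least one of its two values makes $|\theta_t|\ge x$. Therefore
\[
\Pp(|\theta_t|\ge x)\ge c\,qp_n\ge c_2\min\{1,\ \alpha^\beta x^{-1-\beta}\}.
\]
For $\alpha^\beta\le\delta<c_2$, take $x=c_3(\alpha^\beta/\delta)^{1/(1+\beta)}$ with $c_3$ small. The right side then exceeds $\delta$.

\paragraph{4) Many short runs.}
We use the grouping argument of~\cite{ms}. Let $1\le n\le\sqrt N$, and split the first runs into $n$ groups of $q=\lfloor N/(16n\E T)\rfloor\ge c\sqrt N$ runs each. For one group put $X=\sum_j\min\{T_j^2,q\}$. Then $\E X\ge q$, and for $\beta=1$ the bound on $p_n$ gives $\E X\ge cq\log q$. In all cases $\E X\ge cq\,\ell(\alpha)$.

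Since $\operatorname{Var}X\le q\,\E X\le(\E X)^2$, the Paley--Zygmund inequality gives $\Pp(X\ge\E X/2)\ge1/8$. Markov's inequality gives $\Pp(\sum_jT_j>N/n)\le1/16$. So, with probability at least $16^{-n}$, all groups lie in the window and each satisfies $\sum_jT_j^2\ge cq\,\ell(\alpha)$.

A weighted sum $S$ of independent fair signs has $\E S^4\le3(\E S^2)^2$. By Paley--Zygmund and symmetry, $S\ge\frac12(\E S^2)^{1/2}$ with probability at least $3/32$. Apply this to each group. The remaining runs contribute an independent symmetric term. Hence, for some $c_4\in(0,1)$,
\[
\Pp\Bigl(\theta_t\ge c\sqrt{n\,\alpha\,\ell(\alpha)}\Bigr)\ge c_4^{\,n+1}.
\]
For $\alpha^\beta\le\delta<c_4^2$, take the largest $n$ with $c_4^{\,n+1}>\delta$. Then $n\asymp\log(2/\delta)$, and $n\le\sqrt N$ for large $t$. Using the larger of the thresholds from Steps 3 and 4 proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower2}: The H\"older Term}\label{app:lower2}

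\paragraph{1) The bumps.}
Let $y_n=2^{-n\gamma}$, $h_n=2^{-n-2}$ and $J_n=[y_n,\,y_n+18\cdot2^{-n}]$. Since $\gamma<1$, there is $n_0$ such that
\[
y_n\le2^{-7},\qquad y_n+18\cdot2^{-n}<y_{n-1}-h_{n-1}\qquad(n\ge n_0).
\]
With $f_0$ as in~\eqref{eq:f0}, define
\[
\omega(\theta)=\sup_{n\ge n_0}32y_n\Bigl(1-\frac{|\theta-y_n|}{h_n}\Bigr)_+,\qquad f(\theta)=f_0(\theta)+\int_0^\theta\omega .
\]
Each bump is $\gamma$-H\"older with constant $32y_n/h_n^\gamma=32\cdot4^\gamma$, and hence so is their supremum. Also $0\le\omega\le1/4$, and $\omega$ vanishes outside $(0,1)$. The interval $J_n$ lies in $[y_n,2y_n]$ and meets only bump $n$. On it, $0\le f\le4y_n$ and $f'=1+\omega$.

\paragraph{2) The instance.}
From state $0$ the chain moves to $0$ or $1$ with equal probability. From $1$ it moves to $2$, and from $2$ to $0$. It is irreducible and aperiodic, so Assumption~\ref{ass:mix} holds for every $\beta$. Its invariant law is $(\frac12,\frac14,\frac14)$. Let the rewards at states $0,1,2$ be $0,1,-1$. Set $f_\theta(0)=0$ and $f_\theta(1)=f_\theta(2)=f(\theta)$. The values of $F$ at the three states are
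\[
0,\qquad\bigl((1-\rho)f-1\bigr)f',\qquad(1+f)f' .
\]
They are bounded by $3$. They are $\gamma$-H\"older on $[-1,1]$ and Lipschitz outside, hence $\gamma$-H\"older on $\R$. The mean update is $\bar F=\frac{2-\rho}4ff'$. Since $f$ has the sign of $\theta$, $|f|\ge|f_0|$ and $f'\ge f_0'>0$,
\[
\theta\bar F(\theta)\ge\tfrac14|\theta|\min\{|\theta|,1\}.
\]
So all assumptions hold with $\kappa=0$ and $\mu=1/4$.

\paragraph{3) The barrier.}
Define $n(k)$ by $2^{-n(k)}\le\alpha_k<2^{1-n(k)}$, and choose $k_0$ with $n(k_0)\ge n_0$. Let $k\ge k_0$ and $n=n(k)$. We claim that
\begin{equation}\label{eq:barrier}
s_k=1\ \text{ and }\ \theta_k\ge y_n\quad\Longrightarrow\quad\theta_{k+1}\ge y_n\ \text{ and }\ \theta_{k+2}\ge y_n .
\end{equation}
Each step has length at most $6\cdot2^{-n}$, so we may assume $\theta_k\le y_n+12\cdot2^{-n}$. Then
\[
\theta_{k+1}-\theta_k\ge\alpha_k(1-4y_n)\bigl(1+\omega(\theta_k)\bigr)\ge\alpha_k/2>h_n .
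\]
Thus $\theta_{k+1}$ lies in $J_n$ beyond the bump, where $f'=1$. The return step has length at most $\alpha_k(1+4y_n)$. Therefore
\[
\theta_{k+2}-\theta_k\ge\alpha_k\bigl(\omega(\theta_k)/2-8y_n\bigr).
\]
If $\theta_k\le y_n+h_n/2$, then $\omega(\theta_k)\ge16y_n$, and the right side is nonnegative. Otherwise the decrease is at most $8\alpha_ky_n\le2^{-n-3}=h_n/2$. In both cases \eqref{eq:barrier} holds.

\paragraph{4) Conclusion.}
Take $\theta_1=1+3\sum_{k\le k_0}\alpha_k$, so that $\theta_{k_0}\ge1$ and $\theta_{k_0+1}\ge1$. At one of these two times the state is $0$ or $1$. From then on, the trajectory consists of visits to $0$, which leave $\theta$ unchanged, and pairs of steps covered by~\eqref{eq:barrier}. Since $y_{n(k)}$ is nonincreasing in $k$, induction gives $\theta_t\ge y_{n(t)}>(\alpha_t/2)^\gamma$ for all $t\ge k_0$.\qed

\end{document}
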